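\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\begin{document}

\title{Almost-Optimal Communication for Calculating Leader Influences in Directed Containment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a subpolynomial factor, how many bits a follower must broadcast so that every follower learns the exact normalized levels of influence (NLIs) of the leaders. The network has $n$ followers, $m\ge2$ leaders and unknown one-way links. Its weights and labels are polynomially bounded integers. Protocols may use polynomially many synchronous rounds and unlimited local computation. The existing algorithm for fully-heterogeneous containment control reconstructs the graph, which takes $n^{2-o(1)}$ bits from some follower even with two leaders. It is shown that the worst-case optimum is $(nm)^{1\pm o(1)}$ bits. A counting argument gives the lower bound. The main result is a deterministic protocol that attains it on all leader-rooted digraphs, including those on which averaging converges exponentially slowly.
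\end{abstract}

\section{Introduction}
Containment control steers a group of followers into the convex hull of several leaders \cite{ji,cao}. In the standard designs, each follower approaches a convex combination of the leaders without ever knowing its coefficients. This changes when the leaders have different dynamics. In the fully-heterogeneous design of Mazouchi, Tatari, Kiumarsi and Modares \cite{src}, each follower builds a virtual exo-system from these coefficients, called the normalized levels of influence (NLIs). Algorithms 1--3 of \cite{src} obtain them exactly by sending to each follower the whole graph upstream of it. This takes $O(n)$ rounds, but one follower may have to relay order $n(n+m)$ weights.

Other available methods do not remove the quadratic term. Repeated averaging can need exponentially many steps on a digraph. Finite-time consensus \cite{sh,yuan} exchanges $O(n)$ numbers per agent, but their exact encodings grow to order $n$ bits each. The distributed Laplacian solvers of \cite{forster,anag} require two-way links and symmetric weights. The directed solvers of \cite{c16,c17,gy} are centralized, and they use operations, such as products with the transposed Laplacian, that one-way links do not provide. We know of no earlier protocol for general digraphs that yields exact NLIs with $n^{2-\Omega(1)}$ bits per follower in polynomially many rounds.

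Let the weights be integers, and let $N$ bound the labels and the weighted in-degrees. We give a deterministic protocol that calculates all NLIs exactly while each follower broadcasts at most
\[
nm\,2^{O(\sqrt{\log N\log\log N})}
\]
bits. It uses the same initial information and the same links as \cite{src}. It takes $N^{O(1)}$ rounds, and local computation is not charged. We also show that $\Omega(nm/\log N)$ bits are necessary in that many rounds when $m\ge2$. Thus, for polynomially bounded $N$, graph reconstruction is essentially optimal when $m\ge n$, and loses a factor $n^{1-o(1)}$ when $m$ is bounded.

The protocol has three layers. The first solves well-conditioned equations by copying values along spanning forests, which requires no message against a link. The second handles balanced graphs with weights of exponential range, while keeping each follower silent at all but $O(\log N)$ scales. The third finds the scaling that balances the given graph.

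Several ingredients are borrowed. Forest estimates of resolvents appear in \cite{pilavci}, and residual correction of Monte Carlo estimates in \cite{halton}. Balancing by continuation is from \cite{c16}. The notion of directed approximation and the separation of weight scales are from \cite{c17}. Sparsification along short cycles is from \cite{chu,sv}, and directed ball growing from \cite{seymour,bnw}. Removing a few vertices to improve conditioning is used in \cite{gy}, and exact recovery after numerical refinement in \cite{wan}. The contribution here is a solver that runs along one-way links, with a small load on every agent and no dependence on the condition number.

\textbf{Notations:} Logarithms have base two, and $N$ exceeds a large absolute constant. $\tilde O$ hides a factor $(\log N)^{O(1)}$, and $\hat O$ hides a factor $2^{O(\sqrt{\log N\log\log N})}$. A \emph{word} has $\tilde O(1)$ bits. We fix $\varepsilon=2^{-\lceil\log N\rceil^2}$ and write $\alpha\approx\beta$ if $\alpha=(1\pm N^{O(1)}\varepsilon)\beta$ entrywise. For a vector $r$ and a set $C$, $r(C)=\sum_{v\in C}r_v$. The all-ones vector is $\mathbf 1$.

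\section{Preliminaries}
There are $n$ followers and $m$ leaders. The weight $a_{vu}$ is positive if follower $v$ hears agent $u\ne v$, and zero otherwise. Leaders hear nobody. If $a_{vu}>0$, we call $vu$ an \emph{arc} from $v$ to $u$. Arcs therefore point toward the leaders, and messages travel in the opposite direction. The \emph{ancestors} of $v$ are the agents reachable from $v$ along arcs, including $v$.

{\bf Assumption 1.} Every follower has a leader among its ancestors.

{\bf Assumption 2.} The agents have distinct labels in $\{1,\dots,N\}$, and the leaders are recognizable. The weights are integers, and $d_v:=\sum_ua_{vu}\le N$.

The \emph{Dirichlet problem} on a set $X$ of followers is to solve
\begin{align}
\sum\nolimits_u a_{vu}(x_v-x_u)=0,\quad v\in X, \label{dir}
\end{align}
when the values outside $X$ are given. By Assumption 1, the solution is unique, and each $x_v$ is a convex combination of the given values. If $X$ contains all followers and $y$ lists the leaders' values, then $x=\Phi y$. The matrix $\Phi$ is $-\mathcal L_1^{-1}\mathcal L_2$ in the notation of \cite{src}, and its row $v$ lists the NLIs on follower $v$.

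{\bf Definition 1.} A \emph{system} consists of a set $V$ of $k<N$ vertices, a ground vertex $0$, and weights $w_{vu}\ge0$ for distinct $v,u\in V\cup\{0\}$. Nonzero weights lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. Its matrix $L$ is given by
\[
(Lx)_v=\sum\nolimits_u w_{vu}(x_v-x_u),\quad v\in V,\qquad x_0=0.
\]
It is a \emph{circulation} if the entering and leaving weights are equal at every vertex. It is \emph{balanced} if $w=(1\pm\sqrt\varepsilon)w^*$ for some circulation $w^*$, and $\max(w_{v0},w_{0v})\ge1/2$ for all $v\in V$. The matrix of $w^*$ is denoted by $L^*$.

We use the matrix-forest theorem in the following form.

{\bf Lemma 1.} \cite{ca} Suppose that every vertex has a path to $0$. A forest lets each $v\in V$ either be a root or select one leaving arc, without creating a cycle. Its weight is the product of the weights of its arcs.
\begin{enumerate}
\item[(a)] $\det L$ is the total weight of the forests with no root in $V$. The number $(L^{-1})_{vu}\det L$ is the total weight of the forests whose only root in $V$ is $u$ and in which $v$ leads to $u$. Hence, changing all weights by factors within $e^{\pm\delta}$ changes the entries of $L^{-1}$ by factors within $e^{\pm2k\delta}$.
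\item[(b)] Draw a forest with probability proportional to its weight times $q^{\#\text{roots in }V}$, where $q>0$. Then $v$ leads to the root $u\in V$ with probability $[q(qI+L)^{-1}]_{vu}$.
\end{enumerate}

{\bf Lemma 2.} In a balanced system, let $x$ be constant on each part of a partition of $V\cup\{0\}$. Then every arc satisfies
\[
w_{vu}|x_v-x_u|\le2\sum\nolimits_{\text{parts }C\not\ni0}|(Lx)(C)|.
\]
In particular, $\|x\|_\infty\le4\|Lx\|_1$ for all $x$.

\textbf{Proof.} Since $w^*$ is a circulation, every $S\subseteq V$ and every real $t$ satisfy
\begin{align}
(L^*x)(S)=\!\!\sum_{v\notin S,\,u\in S}\!\!w^*_{vu}(x_u-t)-\!\!\sum_{v\in S,\,u\notin S}\!\!w^*_{vu}(x_u-t). \label{cut}
\end{align}
Fix an arc $vu$ with $x_v\ne x_u$, and take $t$ between $x_v$ and $x_u$ that is not a value of $x$. Let $S$ be whichever of $\{x>t\}$ and $\{x<t\}$ omits $0$. It is a union of parts, and all contributions to (\ref{cut}) have the same sign. Letting $t\to x_v$ gives $w^*_{vu}|x_v-x_u|\le\sum_{C\not\ni0}|(L^*x)(C)|$. The first claim follows because
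\[
\|(L-L^*)x\|_1\le2N^2\sqrt\varepsilon\max\nolimits_{vu}w_{vu}|x_v-x_u|.
\]
For the second, use singletons and the arcs between $v$ and $0$. \hfill$\square$

\section{The NLI Calculation Problem: Formulation and Lower Bound}
Initially, a follower knows its label and the labels and weights of the agents that it hears. It does not know $n$, $m$, $N$, or who hears it. In each synchronous round it broadcasts a possibly empty bit string, whose sender the listeners can identify. The \emph{cost} of a protocol is the largest total number of bits broadcast by one follower.

{\bf Problem 1.} Design a protocol of least worst-case cost after which every follower $v$ outputs the labels of its ancestor leaders and their entries in row $v$ of $\Phi$, either exactly or within a prescribed error $2^{-b}$.

{\bf Theorem 1.} Let $n\ge3$, $m\ge2$ and $p=\lfloor m/2\rfloor$. Suppose that a possibly randomized protocol stops within $\tau$ rounds, and succeeds with probability at least $1/2$, on every acyclic unit-weight graph that satisfies Assumption 1 and has labels $1,\dots,n+m$. Its cost is at least $(I-1)/\log(2\tau+1)$, where
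\begin{enumerate}
\item $I=(n-2)p$ if it calculates the NLIs exactly;
\item $I=p\min\{n-2,\lfloor(b-2)/\log(p+1)\rfloor\}$ if it calculates them within $2^{-b}$, $b\ge2$;
\item $I=\binom{n-2}{2}$ if every follower outputs the graph on its ancestors, as in Algorithms 1 and 2 of \cite{src}.
\end{enumerate}

\textbf{Proof.} In cases 1 and 2, put $s=I/p$ and form $p$ disjoint pairs of leaders. Follower $1$ hears the first leader of the first pair. Follower $i=2,\dots,s+1$ hears follower $i-1$ and one leader of each pair. Follower $s+2$ hears only follower $s+1$, and any remaining followers hear only follower $1$.

Let $\xi_{ih}=1$ if follower $i$ hears the second leader of pair $h$, and $\xi_{ih}=0$ otherwise. The NLI of that leader on follower $s+2$ is
\[
\sum\nolimits_{i=2}^{s+1}\xi_{ih}(p+1)^{i-s-2}.
\]
Two different arrays $\xi$ give NLIs that differ by at least $(p+1)^{-s}$ for some $h$. Hence, no output of follower $s+2$ is correct for two of these $2^I$ graphs.

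In case 3, follower $1$ hears a leader. Follower $i=2,\dots,n-1$ hears $i-1$ and an arbitrary subset of $\{1,\dots,i-2\}$. Follower $n$ hears only $n-1$. It must again distinguish $2^I$ graphs.

In each case, fix random bits that succeed on at least half of the graphs. The distinguishing follower has a fixed input and hears a single follower. Each bit that it receives is described by a value and a round. A cost $c$ thus permits at most $(2\tau+1)^c$ transcripts, so $(2\tau+1)^c\ge2^{I-1}$. \hfill$\square$

{\bf Remark 1.} Assumption 2 does not make (\ref{dir}) well conditioned. Use unit weights, let each follower $v<n$ hear $v+1$, let each $v\ge2$ hear follower $1$, and let follower $n$ hear the only leader. After $t$ averaging steps from zero, follower $1$ holds at most $t2^{1-n}$, although its NLI is $1$. Sections V and VI are needed because of such graphs.

\section{A Distributed Solver for Well-Conditioned Systems}
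Let $n_v$ be the number of followers among the ancestors of $v$.

{\bf Lemma 3.} At cost $\tilde O(n+m)$, every follower can learn its ancestors, their in-degrees, and its strong component $\mathcal K$. The members of $\mathcal K$ can also agree on a strongly connected spanning subgraph of $\mathcal K$.

\textbf{Proof.} Flood the labels and in-degrees, forwarding each new item once. A follower has all of its ancestors when a round brings nothing new. Next flood the pairs $(v,n_v)$. An ancestor follower $u$ lies in the component of $v$ if and only if $n_u=n_v$.

Let $v_0$ have the least label in $\mathcal K$. Every other member floods the name of a neighbor from which it first received this label. These arcs give paths to $v_0$. For paths from $v_0$, perform a breadth-first search in which the reached members, in turn, flood their arcs to unreached members. Each phase lasts at most a fixed polynomial in $n_v$ rounds, so the members can keep a common schedule. \hfill$\square$

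Until Section VII, we work inside one component $\mathcal K$. Its members take for $N$ the largest of their ancestors' labels and in-degrees and a large absolute constant. Information known to all members is \emph{public}. Every system will have a public vertex set, and each of its weights will be held by one member.

A \emph{poll} combines one word per member along a spanning tree and distributes the result along another, at cost $\tilde O(1)$. It can publish a word, find a maximum, or add nonnegative floating-point numbers to $\tilde O(1)$ significant bits. It can also add signed terms whose sum has a public bound $\beta$, with error $2^{-\tilde O(1)}\beta$. For this, the terms are rounded and added modulo $4\beta$, so their individual sizes do not matter. A subset of $\mathcal K$ with a public strongly connected spanning subgraph can hold a \emph{local poll}, during which all other followers are silent.

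{\bf Lemma 4.} Consider a public system whose vertices are disjoint sets of followers, each able to hold local polls. For each arc $CC'$ between these sets, let a public pair $v\in C$, $u\in C'$ be given such that $v$ hears $u$. Suppose that its matrix satisfies $\|M\|_\infty,\|M^{-1}\|_\infty\le N^{O(1)}$. If $\|f\|_\infty\le1$ and the members of each $C$ know $f_C$, then they can learn $(M^{-1}f)_C$ within $\varepsilon^2$ at cost $\hat O(1)$. All other followers are silent.

\textbf{Proof.} Rescale $M$ so that its diagonal entries are at most one. Then $P=I-M$ and $K_q=q(qI+M)^{-1}$ are substochastic.

Two operations cost $\tilde O(1)$. The first is a product with $P$: all members broadcast their set's value, and each set holds a local poll. The second is a \emph{forest step}. Given a public forest, each set copies the value of its root, or takes zero if it leads to the ground. The value is heard over the selected arc, spread by a local poll, and broadcast once. By Lemma 1(b), a random forest step is a linear map with mean $K_q$.

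Put $J=\lceil\log N\rceil^3$ and $R=2^{\lceil\sqrt{\log N\log\log N}\rceil}$, and keep $O(J)$ bits in all messages. The series $K_1=\sum_{i\ge0}2^{-i-1}P^i$ applies $K_1$ with error $2^{-J}$ in $O(J)$ operations.

Suppose that $K_{Rq}$ can be applied to vectors of norm at most one with error $\eta$, where $2^{-J}\le\eta\le\varepsilon$. We show how to apply $K_q$. Define
\[
W=I-(1-1/R)K_{Rq}=(RqI+M)^{-1}(qI+M).
\]
Then $\|W\|_\infty\le2$ and $W^{-1}=I+(R-1)K_q$. For $t=1,\dots,J$, let $F_t$ be the average of $s$ independent random forest steps with mean $K_q$. Put
\[
Z_t=I+(R-1)F_t,\qquad E_t=I-Z_tW.
\]
Thus $E_t=(R-1)(K_q-F_t)W$. For a fixed vector $e$, Hoeffding's inequality shows that a given coordinate of $E_te$ exceeds $\|e\|_\infty/2$ in modulus with probability at most $2\exp(-s/(32R^2))$. This is at most $N^{-3}$ for a suitable $s=O(R^2\log N)$.

Apply this bound to the columns of $E_{t-1}\cdots E_{t'+1}$, which are independent of $E_t$. There are at most $N^2J^2<N^3$ events. Hence, some choice of the forests satisfies
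\begin{align}
\|E_t\cdots E_{t'+1}\|_\infty\le N2^{t'-t},\quad 0\le t'\le t\le J. \label{prod}
\end{align}
Since $M$ is public, everybody selects the first such choice without communication. This choice works for all inputs.

Starting from $z_0=0$, iterate $z_t=z_{t-1}+Z_t(f-Wz_{t-1})$. As long as $\|z_{t-1}\|_\infty\le3NR$, the inexact product with $W$ and the rounding add an error of at most $4NR^2\eta$ per step. By (\ref{prod}),
\[
\|z_t-W^{-1}f\|_\infty\le NR2^{-t}+8N^2R^2\eta,
\]
which preserves the bound $3NR$. Therefore, $(z_J-f)/(R-1)$ equals $K_qf$ within $N^3\eta$. It uses $J$ applications of $K_{Rq}$ and $Js$ forest steps.

After $\ell=O(\log N/\log R)$ such reductions, $q=R^{-\ell}$ satisfies $\|K_q\|_\infty\le q\|M^{-1}\|_\infty\le1/2$. One application of this $K_q$ has error at most $N^{3\ell}2^{-J}\le\varepsilon^3$ and uses $O((2J)^{\ell+1}s)=\hat O(1)$ operations. Summing the first $J$ terms of $M^{-1}=q^{-1}\sum_{i\ge1}K_q^i$ finishes the proof. \hfill$\square$

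A dense system cannot be made public cheaply. The next lemma supplies a public substitute that uses only existing arcs.

{\bf Lemma 5.} Suppose that the members hold at most $N^2$ arcs, possibly parallel, on $k$ public vertices, with integer weights at most $N^{O(1)}$. Let $A$ be their adjacency matrix, and put $\|z\|_A^2=\sum A_{vu}(z_v-z_u)^2$. At cost $\tilde O(k)$, one can publish $\tilde O(k)$ of these arcs with new positive weights. Their adjacency matrix $\tilde A$ has the same row and column sums as $A$, and
\[
|y^T(A-\tilde A)z|\le\tfrac1{30}\|y\|_A\|z\|_A\quad\text{for all }y,z.
\]

\textbf{Proof.} Split the weights into powers of two. We first describe a reduction that one member applies to a graph $A$ with $e$ arcs. Let $U$ be the matrix of the form $\|z\|_A^2$, and write $\bar X=U^{+/2}XU^{+/2}$, where $U^{+/2}$ is the square root of the pseudoinverse. If $U_a$ is the contribution of arc $a$ to $U$, then $\sum_a\|\bar U_a\|_2\le k$. So at least half of the arcs have $\|\bar U_a\|_2\le2k/e$.

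Regard these arcs as undirected edges between a copy of the tails and a copy of the heads. A multigraph with $2k$ vertices and $4k$ edges has a cycle of length at most $\lambda=O(\log N)$. Remove such cycles greedily from each of the $O(\log N)$ weight classes. If $e/k$ exceeds a large multiple of $\log N$, they cover at least $e/4$ arcs. On each cycle $c$, double alternate arcs and delete the others. This removes at least $e/8$ arcs in total.

The change on $c$ is $\pm\Delta_c$, with a free sign, and $\Delta_c$ has zero row and column sums. Put $U_c=\sum_{a\in c}U_a$. Subtracting constants from $y,z$ and using Cauchy--Schwarz along $c$ gives
\[
|y^T\Delta_cz|\le\lambda^2(y^TU_cy)^{1/2}(z^TU_cz)^{1/2}.
\]
Since $\|\bar U_c\|_2\le2\lambda k/e$ and $\sum_c\bar U_c\preceq I$, both $\sum\bar\Delta_c\bar\Delta_c^T$ and $\sum\bar\Delta_c^T\bar\Delta_c$ have norm at most $\sigma^2=2\lambda^5k/e$. For independent random signs, \cite{tropp} then gives
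\[
\Pr\{\|\textstyle\sum\pm\bar\Delta_c\|_2\ge\gamma\}\le2k\exp(-\gamma^2/(2\sigma^2)).
\]
Take $\gamma=\log^{-2}N$. There is an $e_0=\tilde O(k)$ such that, whenever $e>e_0$, some choice of signs changes $y^TAz$ by at most $\gamma\|y\|_A\|z\|_A$ for all $y,z$. As degrees are preserved, $\|z\|_A^2$ grows by a factor of at most $1+2\gamma$.

Now use merge-and-reduce \cite{bs}. Each arc starts as a packet of rank zero. Two packets of equal rank are united into one of the next rank, which at most six reductions shrink to at most $e_0$ arcs. Along the polling tree, each member merges its own and its received packets until their ranks differ, and forwards them. The root publishes its packets. Ranks are $O(\log N)$, so the cost is $\tilde O(k)$. Packets of equal rank are disjoint, so their errors combine by Cauchy--Schwarz. The total relative error is $O(\gamma\log N)\le1/30$. \hfill$\square$

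\section{A Distributed Solver for Balanced Systems}
{\bf Definition 2.} A system is \emph{physical} if $V\subseteq\mathcal K$, each $v\in V$ holds the weights $w_{vu}$, and $v$ hears every $u\in V$ with $w_{vu}>0$.

{\bf Definition 3.} Put $\Lambda=N^3$. The \emph{level-$j$ clusters} of a balanced system are the strong components of the digraph on $V\cup\{0\}$ formed by the arcs of weight at least $\Lambda^j$. The \emph{anchor} of a singleton is its vertex, and that of a cluster containing $0$ is $0$. Any other cluster inherits the anchor of a largest proper subcluster, with ties broken by labels. Let $\Theta_j$ be the set of anchors at level $j$, so that $\Theta_{j-1}\subseteq\Theta_j$. A level-$j$ cluster is \emph{active} if it is disjoint from $\Theta_{j-10}$. A vector is \emph{$j$-admissible} if it is constant on each active level-$j$ cluster and zero elsewhere.

The following two facts will be used repeatedly.
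\begin{enumerate}
\item[(F1)] Arcs between different level-$j$ clusters weigh less than $\Lambda^{j+1}$. Indeed, $w^*$ is a sum of at most $N^2$ cycle flows, so a heavier arc lies on a cycle of arcs of weight at least $\Lambda^j$. In particular, level $-2$ has only one cluster.
\item[(F2)] Summed over all levels, the number of active clusters is $\sum_j|\Theta_j\setminus\Theta_{j-10}|\le10k$. A given vertex lies in an active cluster at only $O(\log N)$ levels. Indeed, as the level decreases, the anchor of its cluster changes only when the cluster at least doubles or absorbs $0$.
\end{enumerate}

\begin{algorithm}[!ht]
\caption{One sweep for $Lx=f$ with $\|f\|_1\le1$.}
\begin{enumerate}
\item[1:] Set $x=0$ and $r=f$.
\item[2:] For $j=-1,0,\dots$, up to the first level at which all clusters are singletons, perform steps 3 and 4. Skip levels without active clusters.
\item[3:] Find a $j$-admissible $z$ with $|(r-Lz)(C)|\le\varepsilon$ for every active level-$j$ cluster $C$.
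\item[4:] Set $x:=x+z$ and $r:=r-Lz$.
\end{enumerate}
\end{algorithm}

{\bf Proposition 1.} A balanced system with $k$ vertices can be set up at cost $\tilde O(k)$ so that the following holds. Given $b\ge1$ and $f$ with a public bound $\|f\|_1\le\beta$, a vector $x$ with $\|f-Lx\|_1\le2^{-b}\beta$ can be found in either of two ways.
\begin{enumerate}
\item[(a)] If $f$ is public, then $x$ is published at cost $\tilde O(kb)$.
\item[(b)] If the system is physical and each $v$ knows $f_v$, then each $v$ learns $x_v$ at cost $\hat O(b)$. Followers outside $V$ are silent.
\end{enumerate}

\textbf{Proof.} We show that a sweep halves the residual, implement step 3, and count the bits. Put $\mathcal E(z)=\frac12\sum w_{vu}(z_v-z_u)^2$. Every $j$-admissible $z$ satisfies
\begin{align}
\|z\|_\infty^2\le2N\Lambda^{10-j}\mathcal E(z),\qquad z^TLz\ge0.9\,\mathcal E(z). \label{energy}
\end{align}
The first bound holds because each vertex reaches $\Theta_{j-10}$, where $z=0$, through arcs of weight at least $\Lambda^{j-10}$. For the second, $z^TLz=\mathcal E(z)$ holds exactly in a circulation. By (F1), the discrepancy here is at most $N^{O(1)}\sqrt\varepsilon\Lambda^j\|z\|_\infty^2$, and the first bound applies.

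Part (1): a sweep ends with $\|r\|_1\le1/2$. Let $\sigma_j$ be the sum of $|r(C)|$ over the level-$j$ clusters that omit $0$, taken after level $j$. Then $\sigma_{-2}=0$, and the last $\sigma_j$ is $\|r\|_1$. At a skipped level the partition is unchanged, so $\sigma_j=\sigma_{j-1}$. By (F2), it suffices to prove that $\sigma_{j-1}\le1/2$ implies $\sigma_j\le\sigma_{j-1}+4/\Lambda$.

Let $x$ and $r$ be the vectors before level $j$. Since $x$ is constant on level-$(j-1)$ clusters, Lemma 2 gives $w_{vu}|x_v-x_u|\le3$, and so $\|r\|_1\le4N^2$. Apply Lemma 2 to $z$, using as parts the active clusters and the complement of their union. This gives
\begin{align}
w_{vu}|z_v-z_u|\le9N^2. \label{flux}
\end{align}
Hence, $z$ varies by at most $9\Lambda^{2-j}$ on each level-$(j-1)$ cluster $D$, and $\|z\|_\infty\le9\Lambda^{11-j}$.

If such a $D$ meets $\Theta_{j-10}$, then $z$ vanishes somewhere on it. Otherwise, $D$ was active at level $j-1$, so $|r(D)|\le\varepsilon$. Together with the condition in step 3, this yields
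\[
z^TLz\le9\Lambda^{2-j}\|r\|_1+2N\varepsilon\|z\|_\infty\le37N^2\Lambda^{2-j}.
\]
Now (\ref{energy}) improves the bound on $z$ to $\|z\|_\infty\le\Lambda^{7-j}$.

Let $D'\not\ni0$ be a level-$(j-10)$ cluster. By (F1), its boundary arcs weigh less than $\Lambda^{j-9}$. Equation (\ref{cut}) with $t=0$, together with (\ref{flux}), gives
\[
|(Lz)(D')|\le2N^2\Lambda^{-2}+18N^4\sqrt\varepsilon\le3N^2\Lambda^{-2}.
\]
The sum of $|(r-Lz)(D')|$ over these clusters is therefore at most $\sigma_{j-1}+3/\Lambda$. Each level-$(j-10)$ cluster contains exactly one inactive level-$j$ cluster, which contains $0$ if the larger cluster does. Each active cluster is left with a residual sum of modulus at most $\varepsilon$. Thus $\sigma_j\le\sigma_{j-1}+3/\Lambda+2N\varepsilon$, as required.

Part (2): step 3. Contract each of the $k_j$ active clusters, and merge everything else into the ground. The resulting system has a matrix $M$ with $(Mz)_C=(Lz)(C)$ for $j$-admissible $z$. By (F1) and (\ref{energy}), $\|M\|_\infty\le N^{O(1)}\Lambda^j$, and
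\[
\|z\|_M^2:=z^TMz\ge N^{-O(1)}\Lambda^j\|z\|_2^2.
\]

During the set-up, round the weights between active clusters down to multiples of $\theta=\Lambda^jN^{-c}$, for a large constant $c$. Apply Lemma 5 to them in units of $\theta$. Publish the diagonal of $M$, rounded upward with error at most $\theta$. This diagonal and $\tilde A$ define the matrix $\tilde M$ of a public system. Since $\|z\|_M^2\ge0.45\|z\|_A^2$, we have
\[
|y^T(M-\tilde M)z|\le0.1\|y\|_M\|z\|_M.
\]
It follows that $z^T\tilde Mz\ge0.9\|z\|_M^2$. Hence, $I-\tilde M^{-1}M$ has norm at most $1/9$ with respect to $\|\cdot\|_M$. Moreover, $\Lambda^{-j}\tilde M$ and its inverse have norms $N^{O(1)}$.

With $\rho_C=r(C)$, perform $O(\log^2N)$ iterations of
\[
z:=z+\tilde M^{-1}(\rho-Mz),
\]
starting from zero. The residuals stay bounded by $N^{O(1)}$. An error of $N^{O(1)}\varepsilon^2\Lambda^{-j}$ in each increment still leaves a final residual below $\varepsilon$.

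In case (a), all iterates are public. Each coordinate of the residual is one poll, and everybody applies $\tilde M^{-1}$ locally. Level $j$ thus costs $\tilde O(k_j)$.

In case (b), the members of active clusters broadcast their rounded increments. Every $v$ therefore always knows its own residual exactly. The cluster sums are local polls, and Lemma 4 applies $\tilde M^{-1}$. Its hypotheses hold because active clusters omit $0$ and each arc retained by Lemma 5 is an actual link. Level $j$ costs $\hat O(1)$, and only the members of its active clusters broadcast.

Part (3): the total cost. Repeat the sweep $\lceil b\rceil$ times, each time on the rescaled residual. By (F2), this gives the bounds in (a) and (b), and all the matrices $\tilde M$ together cost $\tilde O(k)$.

It remains to publish the clusters with strongly connected spanning subgraphs. Proceed from high levels to low ones. Call a level-$(j+1)$ cluster \emph{live} if an arc of weight at least $\Lambda^j$ leaves it. Only live clusters can merge at level $j$. List them and find their strong components by depth-first search. In each component, publish a search tree in both directions. Every search step is one poll, which asks for an arc to or from an unvisited live cluster. So the number of polls is proportional to the number of live clusters.

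By (F1), a live cluster is properly contained in its level-$(j-1)$ cluster. Each of the $O(k)$ distinct clusters is thus live at most twice. One further poll finds the next level with a live cluster. The total is $O(k)$ polls. \hfill$\square$

\section{Distributed Calculation of the Balancing Weights}
For $X\subseteq\mathcal K$, consider the system with weights $a_{vu}$ inside $X$ and $a_{v0}=\sum_{u\notin X}a_{vu}$. Let $L_X$ be its matrix, and put $G_X=L_X^{-1}$. If $\pi^T=\mathbf 1^TG_X$, then
\begin{align}
w_{vu}=\pi_va_{vu},\quad w_{0v}=1\qquad(v\in X,\ u\in X\cup\{0\}) \label{bal}
\end{align}
is a physical circulation. To use Proposition 1, we need $\pi$ with a small relative error. The next lemma provides this, but its cost grows with the logarithmic range of the weights. It will be applied only to systems with correspondingly few vertices.

{\bf Lemma 6.} Let $B$ be an integer with $\log^3N\le B\le N^{O(1)}$. Consider a system with $k$ vertices and matrix $\Sigma$, whose weights $s_{vu}$ are at most $2^B$ and satisfy $s_{v0}\ge2^{-B}$. Let $\mu>0$ be public, with $\max\mu/\min\mu\le2^B$. Then a vector $\approx\mu^T\Sigma^{-1}$ can be published at cost $\tilde O(kB)$.

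\textbf{Proof.} For $t=3B,\dots,0$, we maintain weights $w$ and a public vector $p>0$ such that
\begin{enumerate}
\item[(i)] $w=(1\pm\varepsilon)w^*$ for a circulation $w^*$;
\item[(ii)] $w_{vu}\approx p_vs_{vu}$, $w_{v0}\approx2^tp_vs_{v0}$ and $w_{0v}\approx1$, for $u,v\in V$.
\end{enumerate}
Initially, publish $p_v\approx2^{-3B}/s_{v0}$, and set $w_{vu}=p_vs_{vu}$ and $w_{v0}=w_{0v}=1$. The weights inside $V$ are at most $2^{1-B}$. Changing each $w_{v0}$ by less than $\varepsilon/2$ therefore gives a circulation, so (i) holds.

To decrease $t$, put $\Gamma=\mathrm{diag}(w^*_{v0})$, $h_v=w^*_{0v}$ and $G=(L^{*T})^{-1}$. Then $Gh=\mathbf 1$ and $\|\Gamma\|_\infty\le\|h\|_1\le2N$. The matrix $\Gamma G$ is column-stochastic. Define
\begin{align}
y=(L^{*T}-\Gamma/2)^{-1}h=G\sum\nolimits_{i\ge0}(\Gamma G/2)^ih. \label{series}
\end{align}
By Lemma 2, $1\le y_v=O(N)$. If we halve each $w^*_{v0}$ and multiply all weights leaving $v\in V$ by $y_v$, we obtain another circulation.

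Reversing all arcs of $w$ gives a balanced system. Let $L'$ be its matrix. The reversed circulation has matrix $L^{*T}$, so $L'^{-1}\approx G$ by Lemma 1(a). Publish approximations of the weights at the ground, and set up $L'$. Using Proposition 1(a), evaluate $O(\log^2N)$ terms of (\ref{series}) to $O(\log^2N)$ bits. This publishes $\hat y\approx y$ at cost $\tilde O(k)$. Halve each $w_{v0}$, and multiply $p_v$ and the weights leaving $v$ by $\hat y_v$.

The new weights are within a factor $1\pm N^{O(1)}\varepsilon$ of a circulation. We must restore (i) before this error is amplified by later steps. With $O(k)$ polls, find a spanning tree of the underlying undirected multigraph that is maximum for the weights $\lfloor\log w\rfloor$. Every arc across the fundamental cut of a tree arc $e$ weighs less than $2w_e$. The net flow across this cut is thus at most $N^{O(1)}\varepsilon w_e$. Poll it within $\varepsilon w_e/2$, and cancel it by changing $w_e$.

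No other tree arc crosses this cut. Exact cancellations would therefore balance all fundamental cuts at once and give a circulation. This restores (i). Each step perturbs the ratios in (ii) by $1\pm N^{O(1)}\varepsilon$, with an exponent independent of $t$. Hence, (ii) survives all $3B$ steps.

At $t=0$, Lemma 1(a) gives $(\mu^T\Sigma^{-1})_v\approx p_v(L'^{-1}\mu)_v$. Since $Gh=\mathbf 1$, every entry of $L'^{-1}\mu$ is at least $\frac13\min\mu$. One more use of Proposition 1(a), with $b=O(B)$, gives the required relative accuracy. \hfill$\square$

{\bf Lemma 7.} Given a public $X\subseteq\mathcal K$ and $d\ge1$, one can publish at cost $\tilde O(|X|)$ a partition $X=T\cup Y_1\cup\dots\cup Y_p$ such that
\begin{enumerate}
\item[(a)] $|T|=O(|X|\log^2N/d)$;
\item[(b)] no arc leads from $Y_i$ to $Y_{i'}$ with $i'<i$;
\item[(c)] for $u,v$ in the same $Y_i$, there is a path from $u$ to $v$ inside $X$ with at most $d$ arcs.
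\end{enumerate}

\textbf{Proof.} If $d\le2\log N$, take $T=X$. Otherwise, put $\gamma=2\log N/d$ and call the following procedure on $X$.

Let $Z$ be the set in the current call, and $s$ its initial size. Choose a vertex of $Z$, and grow its forward and backward balls in $Z$. Alternate between the two searches, using one poll to discover a vertex or finish a layer. A ball stops when its next layer has at most $\gamma$ times its size. Its radius is then at most $\log N/\gamma=d/2$.

If a ball stops with at most $2s/3$ vertices, move its next layer to $T$ and recurse on the ball. Delete both from $Z$, and choose a new vertex unless $Z$ is empty. A forward ball is ordered after the rest of $Z$, and a backward ball before it.

If both balls stop with more than $2s/3$ vertices, move both next layers to $T$. Divide the rest of $Z$ into four sets, in this order: backward ball only, both balls, neither ball, and forward ball only. No arc goes backward in this order. The second set satisfies (c) and becomes one $Y_i$. Recurse on the other three, each of size less than $s/3$, and end the call.

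Apart from its recursive calls, a call uses $O(s)$ polls and adds at most $2\gamma s$ vertices to $T$. The recursion has depth $O(\log N)$. \hfill$\square$

{\bf Definition 4.} The component $\mathcal K$ is the \emph{piece} of order $\lceil\log N\rceil$. Each piece of order $i$ is partitioned by Lemma 7 with $d=2^{i-1}$, and the resulting sets $Y_1,\dots,Y_p$ are pieces of order $i-1$. This ends by order one, where $T=X$. Put $B_i=2^i\lceil\log N\rceil^3$.

Consider the random walk with transition probabilities $a_{vu}/d_v$, each nonzero one being at least $1/N$. By Assumption 1 and Lemma 7(c), it can leave a piece $X$ of order $i$ from any vertex within $2^i+1$ steps. Hence,
\begin{align}
\|G_X\|_\infty\le(2^i+1)N^{2^i+1}\le2^{B_i}. \label{green}
\end{align}

{\bf Proposition 2.} At a total cost of $\hat O(|\mathcal K|)$, all pieces can be prepared so that each piece $X$ of order $i$ supports two operations.
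\begin{enumerate}
\item[(a)] Given a public $\mu>0$ with $\max\mu/\min\mu\le2^{3B_i}$, publish a vector $\approx\mu^TG_X$ at cost $\tilde O(|X|)$.
\item[(b)] Given outside values in $[-2,2]$, known to the members of $X$ that hear those agents, solve (\ref{dir}) within $2^{-b}$ and let each $v$ broadcast its result. The cost is $\hat O(b)$, and only $X$ broadcasts.
\end{enumerate}

\textbf{Proof.} First, (a) yields (b). Use (a) once with $\mu=\mathbf 1$, and insert the result $\hat\pi$ in (\ref{bal}). The system is physical and balanced, so it can be set up by Proposition 1. In it, (\ref{dir}) has the right-hand side $f_v=\hat\pi_v\sum_{u\notin X}a_{vu}x_u$. Since $\sum_v\pi_va_{v0}=|X|$, we have $\|f\|_1\le3N$. Proposition 1(b) and Lemma 2 give (b).

We prove (a) by induction on the order. Let $X=T\cup Y_1\cup\dots\cup Y_p$, where the smaller pieces are already prepared.

Part (1): preparation. For $t\in T$, let $H(\cdot,t)$ solve the Dirichlet problem on $X\setminus T$ with value one at $t$ and zero at all other outside agents. Calculate it within $2^{-10B_i}$ by using (b) on $Y_p,\dots,Y_1$ in this order, and replace negative results by zero. The errors of the pieces add, because solutions are convex combinations of outside values. Over all $t\in T$, each member of $X$ broadcasts
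\[
|T|\cdot\hat O(B_i)=\hat O(|X|)
\]
bits, by Lemma 7(a).

The Schur complement $\Sigma$ of $L_X$ onto $T$ is the matrix of the system with weights
\[
s_{tt'}=\sum_{u\in X}a_{tu}H(u,t'),\quad s_{t0}=d_t-\!\!\sum_{u\in X,\,t'\in T}\!\!a_{tu}H(u,t').
\]
Follower $t$ evaluates these expressions from the values it has heard, and raises each result to at least $2^{-10B_i}$. This defines a system with matrix $\hat\Sigma$, where $\|\hat\Sigma-\Sigma\|_\infty\le N^42^{-10B_i}$. Since $\Sigma^{-1}$ is a block of $G_X$, (\ref{green}) gives $\|\hat\Sigma^{-1}-\Sigma^{-1}\|_\infty\le2^{-7B_i}$.

Part (2): the entries on $T$. Write $\pi^T=\mu^TG_X$. Its restriction to $T$ is $\nu^T\Sigma^{-1}$, where $\nu^T=\mu^TH$. We have $\min\mu\le\nu_t\le N\max\mu$, so $|T|$ polls publish a vector $\hat\nu\approx\nu$. Since $\pi_t\ge\mu_t/N$, replacing $\Sigma$ by $\hat\Sigma$ causes a relative error of at most $N^32^{-4B_i}\le\varepsilon$. Lemma 6 with $B=10B_i$ therefore publishes the entries on $T$ at cost $\tilde O(|T|B_i)=\tilde O(|X|)$.

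Part (3): the remaining entries. For $Y=Y_1,\dots,Y_p$ in this order, the restriction of $\pi^T$ to $Y$ is $\mu'^TG_Y$, where
\[
\mu'_u=\mu_u+\sum\nolimits_{v\in X\setminus Y}\pi_va_{vu}.
\]
By Lemma 7(b), this sum involves only entries that are already public. Poll $\mu'$, raise its entries to at least $2^{-3B_{i-1}}\max\mu'$, and use (a) on $Y$.

By (\ref{green}), raising the entries changes each output by at most $N2^{-2B_{i-1}}\max\mu'$. On the other hand, the equation $d_u\pi_u=\mu_u+\sum_{v\in X}\pi_va_{vu}$ gives $\pi_u\ge\mu'_u/N$ on $Y$. It also gives $\pi_u\ge\pi_v/N$ for each arc $vu$ inside $X$. By Lemma 7(c), every $u\in Y$ thus has
\[
\pi_u\ge N^{-2^{i-1}-1}\max\mu'.
\]
The relative change is therefore at most $\varepsilon$.

The exact maps in Part (3) are linear with nonnegative coefficients, so they do not amplify relative errors. Each of the at most $N\lceil\log N\rceil$ pieces is called at most once and contributes one factor $1\pm N^{O(1)}\varepsilon$. This proves the accuracy in (a). Pieces of equal order are disjoint, and there are $O(\log N)$ orders. This gives both the cost of (a) and the total cost of preparation. \hfill$\square$

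\section{Distributed Solution to the NLI Calculation Problem}
{\bf Theorem 2.} Under Assumptions 1 and 2, there are deterministic protocols in the model of Section III with the following guarantees, where $b\ge1$.
\begin{enumerate}
\item The exact NLIs are calculated at cost $\hat O(nm)$ in $N^{O(1)}$ rounds.
\item The NLIs are calculated within $2^{-b}$ at cost $\hat O(n+mb)$ in $bN^{O(1)}$ rounds.
\item After one preparation of cost $\hat O(n+m)$, suppose that the leaders announce values $y\in[-1,1]^m$. Every follower $v$ then learns $(\Phi y)_v$ within $2^{-b}$ at cost $\hat O(b)$, in $bN^{O(1)}$ rounds. This can be repeated without a new preparation.
\end{enumerate}

\textbf{Proof.} Apply Lemma 3, and then Proposition 2 in every component. A follower takes part only in the preparation of its own component, so the cost is $\hat O(n+m)$.

To evaluate $\Phi y$, a component waits until its members have heard the final values of their neighbors outside it. These messages carry a distinguishing mark. Readiness is reported along the polling tree, after which the root starts Proposition 2(b) with $X=\mathcal K$. The component of $v$ uses the error bound $2^{-b}/(2n_v^2)$. Errors add along chains of components, on which $n_v$ is strictly monotone. Their sum is less than $2^{-b}$. This proves statement 3.

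For statement 2, each component performs this calculation once for each of its ancestor leaders. That leader has value one and the others have value zero.

For statement 1, the components pass exact values. The NLIs on $v$ solve (\ref{dir}) on its $n_v$ ancestor followers. By Lemma 1(a), the determinant of that integer system is at most $N^{n_v}$, and so are their denominators. Distinct fractions with such denominators differ by at least $N^{-2n_v}$. An approximation within $N^{-2n_v}/4$ therefore identifies each NLI. It costs $\hat O(n)$ per leader, and broadcasting the fraction costs $O(n\log N)$.

Every poll or forest step takes $N^{O(1)}$ rounds. Their number is $N^{O(1)}$ in the preparation and $N^{O(1)}$ per bit of accuracy afterwards. \hfill$\square$

{\bf Corollary 1.} Let $n\ge3$, $m\ge2$ and $N\le(n+m)^{O(1)}$, and allow a sufficiently large polynomial number of rounds. As $n+m\to\infty$, the least worst-case cost of calculating the exact NLIs is $(nm)^{1\pm o(1)}$. For bounded $m$ it is $n^{1\pm o(1)}$, whereas reconstructing the ancestor graphs costs at least $n^{2-o(1)}$.

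\textbf{Proof.} Combine Theorems 1 and 2. \hfill$\square$

{\bf Remark 2.} The observers and control laws of \cite{src} use its Algorithms 1--3 only through the NLIs and the sets of influential leaders of a follower and of its neighbors. Lemma 3 and statement 1 supply these data. Under Assumption 2, they can replace those algorithms without changing the resulting controller. Statement 3 also evaluates each coordinate of the virtual reference of \cite{src} at a sampled instant, without any model of the leaders, though with a polynomial delay.

{\bf Remark 3.} The saving concerns bits and is asymptotic. Our protocol uses more rounds than \cite{src}, and it selects forests and signs by exhaustive local search. We make no claim about its performance on small networks.

\section{Conclusion}
The communication needed to calculate exact NLIs over one-way links was determined up to a subpolynomial factor, for polynomially bounded integer data and polynomially many synchronous rounds. In the worst case, a follower needs to broadcast about as many bits as one row of NLIs can contain, even when the graph is dense and exponentially ill conditioned. It remains open whether this cost can be attained in $O(n)$ rounds, and whether the additive term $n$ in the approximate bound is necessary.

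\end{document}
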